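# Ridge Weights Can Force a Cubic Sample Size for the Gaussian Rank Adaptive Lasso under Cellwise Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GR-ALasso of Su, Tarr and Muller selects variables from a Gaussian rank correlation matrix, using ridge weights in high dimensions. We determine the sample size its standardised version needs in a well-conditioned Gaussian regression with $k$ pairs of active predictors, coefficients of order one and independent inactive predictors. We assume that $n^c\le k\le n^{1-c}$, and that $p$ is polynomial in $n$ with $p/n^2\to\infty$.

Under any fixed positive rate of independent cellwise outliers, the threshold for exact selection is $n\asymp k^3\log^2p$ if one predictor in each pair is uncorrelated with the response. It is $n\asymp k^2\log p$ if these predictors' covariances with the response are spread evenly over a small interval around zero. The thresholds hold for the best choice of both tuning parameters. At the threshold, the least number of misses without false positives has an explicit Poisson limit. Without outliers the exponents of $k$ are $2$ and $3/2$. With unit weights, $n\gg k\log p$ suffices in all these cases.

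## 1. Introduction

Suppose that $n$ independent observations follow the linear model
$$y=x^\top\beta+\varepsilon,\qquad x\in\mathbb R^p,$$
and that we wish to recover the active set $\mathcal A=\{j:\beta_j\ne0\}$. In the independent contamination model of Alqallaf et al. [1], each cell of the design is replaced by an outlier with probability $e$. When $p$ is large, almost no row is clean.

Su, Tarr and Muller [2] propose GR-ALasso for this situation. It combines the Gaussian rank (GR) correlation [3] with the adaptive Lasso [4]. Their selection consistency theorem concerns clean Gaussian data and fixed $p$. For $p>n$ they take the weights from a ridge estimate and support the method by simulation. We ask how far selection consistency extends to high-dimensional contaminated data.

Most theory for the high-dimensional adaptive Lasso gives sufficient conditions. Huang et al. [5] use marginal regression weights, assuming partial orthogonality and a lower bound on the marginal effects of active predictors. Zhang et al. [6] use ridge weights, assuming that $\beta$ lies nearly in the row space of the design. Zhou et al. [7] use an initial Lasso estimate. For the unweighted Lasso with $s$ active predictors and a standard Gaussian design, Wainwright [8] finds the sharp threshold $2s\log(p-s)$.

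There are also negative results. Fan and Lv [9] and Genovese et al. [10] point out that active predictors can have negligible marginal correlation with the response. Ghosh et al. [11] show, for fixed $p$, that the adaptive Lasso drops a predictor whose initial estimate is negligible relative to the tuning parameter. Kapetanios et al. [12] give a necessary condition for recovery with specified limiting weights. Ballout et al. [13] document the failure of naive cross-validation. None of these works determines the sample size at which the true model first appears on the ridge-weighted path.

We determine that sample size for a family of contaminated designs, together with the limiting recovery probability. The mechanism is as follows. As with other errors in variables [14], the outliers act like extra noise, here of variance roughly $ek$. A penalty large enough to keep out the inactive predictors then removes every active predictor whose marginal $z$-statistic is below roughly $\sqrt{ek/n}\,\log p$. The smallest of $k$ standard normal statistics has size $1/k$. Equating the two quantities gives the cubic sample size.

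Section 2 describes the estimator and the design and states the main results. Section 3 compares the resulting sample sizes. Proofs are in the appendix.

## 2. Variable selection based on Gaussian ranks

### 2.1. The estimator

Replace each observed column by its normal scores $\Phi^{-1}(\mathrm{Rank}/(n+1))$, rescaled to unit Euclidean length. This gives a vector $u_0$ for the response and a matrix $U=(u_1,\dots,u_p)$ for the predictors. Their Gram matrix is the GR correlation matrix.

We study GR-ALasso computed from this correlation matrix. This is the procedure obtained when all variables are first robustly standardised, as suggested in [2, Section 2.1]. Up to a rescaling of $\lambda$, it minimises
$$\tfrac12\|u_0-Ub\|^2+\lambda\sum_{j=1}^p\omega_j|b_j|, \tag{1}$$
where
$$\omega_j=1/|\tilde\beta_j|,\qquad \tilde\beta=(U^\top U+\kappa I)^{-1}U^\top u_0 .$$
An infinite weight forces $b_j=0$. We also allow $\kappa=\infty$, meaning the marginal estimate $\tilde\beta=U^\top u_0$. We call (1) with all $\omega_j=1$ the GR-Lasso.

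### 2.2. A contaminated design

The clean predictors are jointly normal with mean zero and variance one. For $i\le k$, the pair $(x_{2i-1},x_{2i})$ has correlation $1/2$. All other correlations vanish. With independent $\varepsilon\sim N(0,1)$, let
$$y=\sum_{i=1}^k\{2x_{2i-1}-(1-\tau_i)x_{2i}\}+\varepsilon,\qquad \tau_i=\tau\,\frac{2i-k-1}{k},$$
where $0\le\tau\le1/2$. Then $\mathcal A=\{1,\dots,2k\}$ and
$$\operatorname{Cov}(x_{2i-1},y)=\frac{3+\tau_i}2,\qquad \operatorname{Cov}(x_{2i},y)=\tau_i,\qquad \sigma_y^2=1+\sum_{i=1}^k(3+\tau_i^2).$$
For $\tau=0$, the even active predictors are uncorrelated with $y$. For $\tau>0$, their covariances with $y$ fill $[-\tau,\tau]$ evenly, so no exact cancellation is needed.

Each predictor cell is independently replaced, with probability $e$, by an independent draw from a continuous distribution $H$. The response is clean. The simulations in [2] use outliers of this kind, with $H$ a normal mixture.

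Let $F=(1-e)\Phi+eH$. The population normal scores are $\xi_j=\Phi^{-1}(F(x_j^{\rm obs}))$ and $\xi_0=y/\sigma_y$. Each is standard normal. Define
$$\alpha=E(x_1\xi_1),\qquad \varrho=E(\xi_1\xi_2),\qquad \nu^2=\min_bE\Big(\xi_0-\sum_{j\in\mathcal A}b_j\xi_j\Big)^2 .$$
The numbers $\alpha$ and $\varrho$ are positive and depend only on $e$ and $H$.

### 2.3. Selection of the tuning parameters

Among all minimisers of (1), over all $\lambda>0$ and $\kappa\in(0,\infty]$, consider those that select no inactive predictor. Let $M_n$ be the smallest number of active predictors missed by one of them.

Thus $M_n=0$ exactly when some tuning selects $\mathcal A$. An upper bound on $P(M_n=0)$ applies to every tuning rule, including the pseudo-data cross-validation of [2].

### 2.4. Theoretical properties

Define
$$\Lambda=\begin{cases}k\sqrt{2/\pi},&\tau=0,\\[3pt] \dfrac{k\sigma_y}{\alpha\tau\sqrt n},&\tau>0,\end{cases}\qquad \delta_n=\frac{2\nu(1+\nu)\sigma_y\log p}{3\alpha\varrho\sqrt n},\qquad t_n=\Lambda\delta_n .$$
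Here $\Lambda$ measures the density near zero of the absolute marginal statistics of the active predictors, and $\delta_n$ is the level below which a predictor is lost. We let $n\to\infty$ under the following assumptions.

- **A1:** The data follow Section 2.2 with fixed $H$ and $\tau$. The rate $e$ is either fixed in $(0,1)$ or tends to zero, with $e=0$ allowed. Also, $\tau\le\lim\varrho$.
- **A2:** For some $c>0$, we have $n^c\le k\le n^{1-c}$ and $p\le n^{1/c}$. Also, $p/n^2\to\infty$.

The bound on $\tau$ prevents contamination from cancelling a population coefficient.

**Theorem 2.1.** *Suppose that A1–A2 hold, and let $c'>0$ be any constant.*

1. *Recovery probability: if $ek\ge n^{c'}$, then $P(M_n=0)-\exp(-t_n)\to0$.*
2. *Poisson limit: if in addition $t_n\to t\in(0,\infty)$, then $M_n\xrightarrow{d}\mathrm{Poisson}(t)$.*
3. *Without the condition on $ek$: $P(M_n=0)\to1$ if $t_n\le n^{-c'}$, and $P(M_n=0)\to0$ if $t_n\ge n^{c'}$.*

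The second result shows that the weights cause the large sample size.

**Theorem 2.2.** *Suppose that A1 holds, $k\to\infty$, $p\ge n$ and $k\log p=o(n)$. There is a constant $c_0>0$ such that, for any deterministic $\lambda$ with $\sqrt{\log p/n}\ll\lambda\le c_0k^{-1/2}$, the following hold with probability tending to one.*

1. *The GR-Lasso has a unique solution, whose signs are those of $\beta$.*
2. *If this solution replaces the ridge estimate in the weights, then (1) selects exactly $\mathcal A$ for all sufficiently small positive penalties.*

## 3. Sample size comparisons

### 3.1. Fixed contamination rates

Lemma A.1 gives
$$1+3ek\le\nu^2\sigma_y^2\le1+Cke\log(2/e). \tag{2}$$
For fixed $e>0$, the quantity $\nu$ is therefore bounded away from zero. Substituting $\sigma_y^2\sim k(3+\tau^2/3)$ in Theorem 2.1 gives the following.

**Corollary 3.1.** *Under A1–A2 with fixed $e\in(0,1)$, we have $P(M_n=0)=\exp(-t_n)+o(1)$, where*
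$$t_n\sim\sqrt{\frac8{3\pi}}\,\frac{\nu(1+\nu)}{\alpha\varrho}\,\frac{k^{3/2}\log p}{\sqrt n}\quad\text{if }\tau=0,$$
$$t_n\sim\frac{2\nu(1+\nu)(3+\tau^2/3)}{3\alpha^2\varrho\tau}\,\frac{k^2\log p}{n}\quad\text{if }\tau>0.$$
*The thresholds are thus $n\asymp k^3\log^2p$ and $n\asymp k^2\log p$, respectively.*

### 3.2. Vanishing contamination rates

Let $1+ek=k^{\chi+o(1)}$ with $\chi\in[0,1]$. By (2), $\nu\sigma_y=k^{\chi/2+o(1)}$. Part 3 of Theorem 2.1 then gives the threshold exponent.

**Corollary 3.2.** *Assume A1–A2, $1+ek=k^{\chi+o(1)}$ and $n=k^{a+o(1)}$ with $a>1$. Then $P(M_n=0)\to0$ for $a<a^*$ and $P(M_n=0)\to1$ for $a>a^*$, where $a^*$ is as follows.*

| Contamination | $a^*$ for $\tau=0$ | $a^*$ for $\tau>0$ |
|---|---|---|
| none | $2$ | $3/2$ |
| general $\chi$ | $2+\chi$ | $(3+\chi)/2$ |
| fixed $e>0$ | $3$ | $2$ |

By Theorem 2.2, the GR-Lasso succeeds for every $a>1$ in every row. Outliers raise the exponent for ridge weights but not for unit weights.

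### 3.3. Scope

The results are asymptotic and concern exact selection. At the thresholds of Corollary 3.1 only $O_P(1)$ predictors need be missed, so an average true positive rate would not reveal the effect. Assumption A2 does not cover the case $p=2n$ simulated in [2]. We also do not claim that unit weights are better in every design, since the Lasso needs an irrepresentable condition.

## Appendix A. Auxiliary results

Assumption A1 holds throughout. The constant $C$ and the constants in $\lesssim$ do not depend on $n$. "With high probability" means with probability tending to one. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi$ is the projection onto $\mathbf 1^\perp$. Every $u_j$ lies in $\mathbf 1^\perp$.

Besides standard scalar inequalities, we use three facts.

- **(F1)** For $n$ independent copies of a centred sub-Gaussian vector in dimension $d\le n$, the second moment matrix has operator norm error $O_P(\sqrt{d/n})$, with constants depending only on the sub-Gaussian norm [15].
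- **(F2)** For $q\ge n\log n$ independent copies of a vector in $\mathbb R^n$ with second moment matrix $\Pi$ and squared norm at most $n$, that error is $O_P(\sqrt{n\log n/q})$ [16].
- **(F3)** Jointly normal $N_1,N_2\sim N(0,1)$ satisfy $P(|N_1|\ge x,|N_2|\ge x)\ge P(|N_1|\ge x)^2$ [17].

### A.1. Population quantities

Let $G_0$ be the covariance matrix of $(\xi_j)_{j\in\mathcal A}$. It is block diagonal, with $2\times2$ blocks having unit diagonal and off-diagonal entry $\varrho$. Put $g=(1-\varrho^2)^{-1}$.

Since $y-\operatorname{Cov}(x_j,y)x_j$ is independent of $\xi_j$,
$$\gamma_j:=E(\xi_j\xi_0)=\alpha\operatorname{Cov}(x_j,y)/\sigma_y .$$
The population coefficients $\beta^*=G_0^{-1}\gamma$ are therefore
$$\beta^*_{2i-1}=\frac{g\alpha}{\sigma_y}\Big\{\frac32+\Big(\frac12-\varrho\Big)\tau_i\Big\},\qquad \beta^*_{2i}=-\frac{g\alpha}{\sigma_y}\Big\{\frac{3\varrho}2-\Big(1-\frac\varrho2\Big)\tau_i\Big\}. \tag{3}$$

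**Lemma A.1.** *The number $\alpha$ is bounded away from zero, $\alpha^2/2\le\varrho\le1/2$, and (2) holds. For large $n$, the entries of $\beta^*$ have the signs of $\beta_{\mathcal A}$ and are uniformly of order $k^{-1/2}$.*

*Proof.* The function $f(x)=E(\xi_1\mid x_1=x)$ equals $(1-e)\Phi^{-1}(F(x))$ plus a constant. It is strictly increasing, with mean zero and variance at most one. Its orthonormal Hermite coefficients thus satisfy $\alpha_1=\alpha>0$ and $\sum_m\alpha_m^2\le1$. Mehler's formula gives $\varrho=\sum_{m\ge1}\alpha_m^22^{-m}\in[\alpha^2/2,1/2]$.

We use the elementary bound
$$(\Phi^{-1})'(u)\le \frac{C}{u(1-u)}. \tag{4}$$
Let $V=\min\{\Phi(x_1),1-\Phi(x_1)\}$. The event that the cell is replaced or $V<2e$ has probability at most $5e$. Both $\xi_1$ and $x_1$ are standard normal, so this event contributes $O(e\log(2/e))$ to $E(\xi_1-x_1)^2$. Outside it, $|F-\Phi|\le e$ and (4) give $|\xi_1-x_1|\le Ce/V$, which contributes $O(e)$. Hence
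$$E(\xi_1-x_1)^2\lesssim e\log(2/e).$$
In particular, $\alpha\to1$ if $e\to0$.

By independence of the pairs, $\nu^2\sigma_y^2-1$ is the sum over $i$ of the residual variance of $2x_{2i-1}-(1-\tau_i)x_{2i}$ after linear regression on $(\xi_{2i-1},\xi_{2i})$. Using the true coefficients gives the upper bound in (2). When the odd cell is replaced, no function of the two scores has mean squared error below $\operatorname{Var}(2x_{2i-1}\mid x_{2i})=3$. This gives the lower bound.

The last claim follows from (3), $\tau\le\lim\varrho$ and $\sigma_y\asymp\sqrt k$. ∎

### A.2. Normal scores

From now on $x_j$, $\xi_j$ and $\varepsilon$ denote the vectors of $n$ observations. Each $\xi_j$ is $N(0,I_n)$ and has the ranks of the observed column. Put $d_j=\sqrt n\,u_j-\xi_j$. Comparing rank statistics with independent sums in this way goes back to Hájek [18].

**Lemma A.2.** *Let $(\xi,u,d)$ be one of these triples and $v$ a fixed unit vector. Then $\|u\|_\infty\lesssim\sqrt{\log n/n}$ and $E\|d\|^2\lesssim\log n$. Moreover:*

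(a) *For $x>0$,*
$$P(\|d\|>C\sqrt{\log n}+x)\le\exp(-x^2/2),\qquad P(\sqrt n|u^\top v|>C\sqrt{\log n}+2x)\le3\exp(-x^2/2).$$

(b) *If $v\perp\mathbf 1$, then $E(v^\top d)^2\lesssim\log n/n$, $E(\sqrt n\,u^\top v)^4\lesssim1$, and*
$$P(|v^\top d|>x,\ \|d\|\le R)\le2\exp\{-x^2/(32R^2\|v\|_\infty^2)\}.$$

*Proof.* Let $a_m=\Phi^{-1}(m/(n+1))$. The logit of $\Phi(\xi_{(m)})$ is distributed as $\log\Gamma_m-\log\Gamma'_{n+1-m}$, for independent gamma variables with the indicated shapes. Since $E\log^2(\Gamma_m/m)\lesssim1/m$, (4) gives
$$\sum_mE(\xi_{(m)}-a_m)^2\lesssim\log n.$$
Minkowski's inequality gives $|\|a\|-\sqrt n|\lesssim\sqrt{\log n}$. The bounds on $\|u\|_\infty$ and $E\|d\|^2$ follow.

Sorting is 1-Lipschitz, so $\|d\|$ is a 1-Lipschitz function of $\xi$. Gaussian concentration and $\sqrt n|u^\top v|\le|\xi^\top v|+\|d\|$ prove (a).

Given the order statistics, $d$ is a uniformly random permutation of a fixed vector. For $v\perp\mathbf 1$, the conditional mean of $v^\top d$ is zero and its conditional variance is at most $\|d\|^2/(n-1)$. This gives the second moment bound. It also gives $E(v^\top d)^4\le E\|d\|^4/(n-1)=o(1)$, and hence the fourth moment bound.

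Finally, reveal the positions of the entries of $d$ in decreasing order of absolute value. Two possible positions for an entry of size $b$ are coupled by a transposition with a later entry. This changes $v^\top d$ by at most $4b\|v\|_\infty$. Azuma's inequality completes the proof. ∎

### A.3. The active predictors

Put
$$G=U_{\mathcal A}^\top U_{\mathcal A},\qquad \beta^{\rm LS}=G^{-1}U_{\mathcal A}^\top u_0,\qquad r=u_0-U_{\mathcal A}\beta^{\rm LS},$$
$$z_j=\sqrt n\,u_j^\top u_0,\qquad s=\operatorname{sign}\beta^*,\qquad \Delta_n=\sqrt{k\log n/n}.$$

**Lemma A.3.** *If $k\to\infty$ and $\Delta_n\to0$, then:*

(a) $\|G-G_0\|=O_P(\Delta_n)$ *and* $\max_{j\in\mathcal A}|z_j-\sqrt n\gamma_j|=O_P(\sqrt{\log n})$;

(b) $\|r\|=\nu(1+o_P(1))$ *and* $\|r\|_\infty=O_P(\nu\Delta_n)$;

(c) $\|\beta^{\rm LS}-\beta^*\|_\infty=o_P(k^{-1/2})$ *and* $\|(G^{-1}-G_0^{-1})s\|_\infty=o_P(1)$.

*Proof.* With high probability, $\|d_j\|\lesssim\sqrt{\log n}$ for $0\le j\le2k$, and the corresponding vectors $\xi_j$ and $x_j$ have norm at most $2\sqrt n$. All bounds below are uniform in the pair index $i$.

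(a) The rows of $\Xi=(\xi_j)_{j\in\mathcal A}$ consist of independent pairs with standard normal coordinates, so they are uniformly sub-Gaussian. Also $\|U_{\mathcal A}-\Xi/\sqrt n\|=O_P(\Delta_n)$, by the Frobenius bound. The first claim follows from (F1). The second follows from Bernstein's inequality for $\xi_j^\top\xi_0$. The eigenvalues of $G_0$ lie in $[1/2,3/2]$, so $G$ and $G^{-1}$ are bounded with high probability.

(b) Let $\eta=u_0-U_{\mathcal A}\beta^*$ and $\zeta=\xi_0-\Xi\beta^*$. By (2), $\nu\gtrsim k^{-1/2}$, so $\sqrt{\log n/n}\lesssim\nu\Delta_n$.

The entries of $\zeta$ are independent and uniformly sub-Gaussian, with variance $\nu^2$. Each is a sum of $k+1$ independent centred terms with fourth moments $O(k^{-2})$. Its fourth moment is thus at most $3\nu^4+C/k\lesssim k\nu^4$. Hence
$$\|\zeta\|=\nu\sqrt n(1+o_P(1)),\qquad \|\zeta\|_\infty=O_P(\sqrt{\log n}).$$

We have $\sqrt n\,\eta=\Pi(\zeta+d_0-\sum_j\beta_j^*d_j)$. The contributions of different pairs to $\Pi\sum_j\beta^*_jd_j$ are independent. They have mean zero because the rows are exchangeable. Their sum therefore has expected squared norm $O(\log n)$, and
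$$\|\eta-\zeta/\sqrt n\|=O_P(\nu\Delta_n).$$

Let $U_i$ and $\beta^*_{(i)}$ be the two columns and coefficients of pair $i$. Define
$$\eta_i=\frac{2x_{2i-1}-(1-\tau_i)x_{2i}}{\sigma_y\sqrt n}-U_i\beta^*_{(i)},\qquad \eta_{-i}=\frac{\varepsilon}{\sigma_y\sqrt n}+\sum_{m\ne i}\eta_m .$$
Then $\eta=\eta_i+\eta_{-i}+d_0/\sqrt n$, with $\|\eta_i\|=O_P(k^{-1/2})$ and $\|\eta_{-i}\|=O_P(\nu)$.

The population residual of a pair is uncorrelated with its two scores. Bernstein's inequality and the bounds on $d_j$ give $\|U_i^\top\eta_i\|=O_P(k^{-1/2}\sqrt{\log n/n})$. The vector $\eta_{-i}$ is independent of $U_i$, so Lemma A.2(a) gives $\|U_i^\top\eta_{-i}\|=O_P(\nu\sqrt{\log n/n})$.

Summing squares over $i$, and adding $\|U_{\mathcal A}^\top d_0\|/\sqrt n$, we obtain $\|U_{\mathcal A}^\top\eta\|=O_P(\nu\Delta_n)$. Since $r=\eta-U_{\mathcal A}G^{-1}U_{\mathcal A}^\top\eta$, it follows that $\|r-\zeta/\sqrt n\|=O_P(\nu\Delta_n)$. This proves (b).

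(c) Let $U_{-i}$ contain the other active columns, with Gram matrix $G_{-i}$, and let $P_i$ project onto their span. By (a), $\|P_iU_i\|=O_P(\Delta_n)$. Thus $T_i=U_i^\top(I-P_i)U_i$ is within $o_P(1)$ of a block of $G_0$.

Block $i$ of $\beta^{\rm LS}-\beta^*$ equals $T_i^{-1}U_i^\top(I-P_i)\eta$. Each of the three parts of $\eta$ contributes $O_P(k^{-1/2}\Delta_n)$:

- for $\eta_i$, by the bounds on $U_i^\top\eta_i$ and $\|P_iU_i\|\|\eta_i\|$;
- for $\eta_{-i}$, by Lemma A.2(a), since $(I-P_i)\eta_{-i}$ is independent of $U_i$;
- for $d_0/\sqrt n$, by its norm.

Similarly, block $i$ of $G^{-1}s$ equals $T_i^{-1}(s_{(i)}-U_i^\top U_{-i}G_{-i}^{-1}s_{-i})$. The vector $U_{-i}G_{-i}^{-1}s_{-i}$ is independent of $U_i$ and has norm $O_P(\sqrt k)$. Its product with $U_i^\top$ is $O_P(\Delta_n)$. ∎

### A.4. The ridge estimate and the inactive predictors

Assume A2 for the rest of Appendix A. Let $q=p-2k$, and let the index $l$ run over the inactive predictors. The vectors $u_l$ are independent of each other and of $(u_0,U_{\mathcal A})$. They satisfy $E(u_lu_l^\top)=\Pi/(n-1)$.

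Write $UU^\top=\frac q{n-1}(\Pi+B)$. The identity $\tilde\beta=U^\top(UU^\top+\kappa I)^{-1}u_0$ shows that $\tilde\beta$ is a positive multiple of the vector with entries
$$z_j(\kappa)=\sqrt n\,u_j^\top(I+a_\kappa B)^{-1}u_0,\qquad a_\kappa=\frac{q}{q+(n-1)\kappa}\in[0,1].$$
Rescaling $\lambda$ does not change $M_n$. For ridge weights we may therefore take $\omega_j=1/|z_j(\kappa)|$.

**Lemma A.4.** *Uniformly in $\kappa$,*
$$\max_l|z_l(\kappa)-z_l|=o_P(\sqrt{\log n}),\qquad \max_{j\in\mathcal A}|z_j(\kappa)-z_j|=o_P(\log n/\sqrt n).$$

*Proof.* Split $B=B_1+B_2$, where $B_1=\frac{n-1}q\sum_lu_lu_l^\top-\Pi$. By (F2), $\|B_1\|=O_P(\sqrt{n\log n/p})$. By Lemma A.3, $\|B_2\|=O_P(n/p)$. When $\|B\|\le1/2$, we have $|z_l(\kappa)-z_l|\le2\sqrt n\|B\|$. Since $p/n^2\to\infty$, the first claim follows.

For active $j$, expanding one order further gives
$$|z_j(\kappa)-z_j|\le\sqrt n\big(|u_j^\top B_1u_0|+\|B_2\|+2\|B\|^2\big).$$
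Given $(u_0,U_{\mathcal A})$, the quantity $u_j^\top B_1u_0$ is an average of $q$ independent centred variables. They are bounded by $n$ and have variance $O(1)$, by Lemma A.2(b). Bernstein's inequality bounds the right side, uniformly in $j$, by
$$O_P\big(\sqrt{n\log n/p}+n^{3/2}\log n/p\big)=o_P(\log n/\sqrt n).\qquad∎$$

Put $\lambda_0=\nu(1+\nu)\log p/\sqrt n$. Part (a) below is an instance of the principle that random polytopes contain large balls [19].

**Lemma A.5.** *The following hold uniformly in $\kappa$.*

(a) *With high probability, every $\theta\perp\mathbf 1$ with $\max_l|z_l(\kappa)\,u_l^\top\theta|\le1$ satisfies $\|\theta\|\le\sqrt n$.*

(b) $\max_l|z_l(\kappa)\,u_l^\top r|=(1+o_P(1))\lambda_0$.

(c) $\max_l|z_l(\kappa)|\,\|G^{-1}U_{\mathcal A}^\top u_l\|_\infty=O_P(\log n/\sqrt n)$.

*Proof.* Condition on $(u_0,U_{\mathcal A})$, and note that $\log p\asymp\log n$.

(a) Put $x=\frac12\sqrt{\log n}$. For a fixed unit vector $\theta\perp\mathbf 1$, (F3), Lemma A.2(b) and Chebyshev's inequality give
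$$P\big(|z_l|\ge x,\ \sqrt n|u_l^\top\theta|\ge x\big)\ge\{2\Phi(-x-1)\}^2-C\log n/n\ge n^{-1/3}.$$
Take an $n^{-1/2}$-net of the unit sphere of $\mathbf 1^\perp$ with at most $(3\sqrt n)^n$ points. Every net point has an index $l$ satisfying these two inequalities, except with probability at most $(3\sqrt n)^n\exp(-qn^{-1/3})\to0$.

Passing from the net to the sphere changes $\sqrt n|u_l^\top\theta|$ by at most one. With Lemma A.4, we get $\sqrt n\max_l|z_l(\kappa)u_l^\top\theta|\ge\frac15\log n\ge1$ for all unit $\theta\perp\mathbf 1$.

(b) Let $\hat r=r/\|r\|$. With high probability, $\|u_0\|_\infty$ and $\|\hat r\|_\infty$ are at most $n^{-c/3}$. Lemma A.2, with $R$ a large multiple of $\sqrt{\log n}$, gives $\max_l(|u_0^\top d_l|+|\hat r^\top d_l|)\le1$ with high probability. Together with Lemma A.4, this shows that, uniformly in $l$,
$$z_l(\kappa)\sqrt n\,u_l^\top\hat r=(\xi_l^\top u_0)(\xi_l^\top\hat r)+o_P(\log n).$$
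The two factors are standard normal with correlation $u_0^\top\hat r=\|r\|$. Their product can be represented as
$$\tfrac12(1+\|r\|)N_l^2-\tfrac12(1-\|r\|)N_l'^2$$
with independent standard normal variables.

The largest absolute product is at most $(1+\|r\|+o_P(1))\log q$. The index maximising $N_l^2$ attains this value, since its $N_l'$ is $O_P(1)$. Now use Lemma A.3(b).

(c) The columns of $U_{\mathcal A}G^{-1}$ have uniformly bounded norms with high probability. Apply Lemma A.2(a), a union bound and Lemma A.4. ∎

### A.5. The smallest marginal statistics

Let $\mu_i=\sqrt n\gamma_{2i}$ and $J=\{i:|\mu_i|\le\log n\}$. Put $\pi_i(\delta)=\Phi(\delta-\mu_i)-\Phi(-\delta-\mu_i)$. Fix $h\in(0,1/50)$.

**Lemma A.6.** *For every $I\subset J$ and $\delta\ge0$, the law of $(1\{|z_{2i}|\le\delta\})_{i\in I}$ is within total variation distance $C|I|n^{-1/2+h}$ of the law of independent Bernoulli$(\pi_i(\delta))$ variables.*

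*Proof.* We may assume $1\le|I|\le n^{1/2-h}$. Condition on a value of $\xi_0$ for which $|\|\xi_0\|-\sqrt n|$, $\|\xi_0\|_\infty$ and $\|d_0\|$ are all at most $\log n$. The other values have probability $O(1/n)$.

*Independence.* Let $\rho_i=\tau_i/\sigma_y=O(\log n/\sqrt n)$. Conditionally, the rows of $(x_{2i})_{i\in I}$ are independent normal vectors whose covariance is the identity minus $\rho_I\rho_I^\top$. Replacing this matrix by its diagonal costs Kullback–Leibler divergence $O(n\|\rho_I\|^4)$. By Pinsker's inequality, it costs total variation $O(|I|\log^2n/\sqrt n)$.

The replacement makes the $z_{2i}$ conditionally independent and preserves their marginal laws. It remains to show that each is within Kolmogorov distance $O(n^{-1/2+h})$ of $N(\mu_i,1)$. Write $j=2i$, $\rho=\rho_i$ and $z_j=u_0^\top\xi_j+u_0^\top d_j$.

*The rank error.* If $x_j$ were $N(0,I_n)$, Lemma A.2 with $R=n^{h/2}$ would give
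$$P(|u_0^\top d_j|>n^{-1/2+h})\le\exp(-n^{h/2})$$
for large $n$. The actual conditional law is $N(\rho\xi_0,(1-\rho^2)I_n)$. Its density with respect to $N(0,I_n)$ has second moment
$$\prod_{m=1}^n(1-\rho^4)^{-1/2}\exp\Big(\frac{\rho^2\xi_{0m}^2}{1+\rho^2}\Big)\le\exp(C\log^2n). \tag{5}$$
By the Cauchy–Schwarz inequality, the actual probability of that event is $O(1/n)$.

*The main term.* Write the density of coordinate $m$ with respect to $N(0,1)$ as $1+\rho\xi_{0m}x+R_m(x)$. The remainder is orthogonal to $1$ and $x$. The $m$th factor of (5) therefore gives $\|R_m\|_{L^2}\lesssim\rho^2(1+\xi_{0m}^2)$.

By the Cauchy–Schwarz inequality, coordinate $m$ of $\xi_j$ has conditional mean $\alpha\rho\xi_{0m}+O(\log^4n/n)$, variance $1+O(\log^2n/\sqrt n)$ and bounded third absolute moment. These coordinates are conditionally independent.

Since $u_0^\top\xi_0=\sqrt n+O(\log n)$ and $\|u_0\|_1\le\sqrt n$, the sum $u_0^\top\xi_j$ has mean $\mu_i+O(\log^4n/\sqrt n)$ and variance $1+O(\log^2n/\sqrt n)$. The Berry–Esseen theorem, with error $O(\|u_0\|_\infty)$, completes the proof. ∎

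Let $N(\delta)=\#\{j\in\mathcal A:|z_j|\le\delta\}$. By Lemma A.3(a), with high probability,
$$|z_{2i-1}|\gtrsim\sqrt{n/k}\ \text{ for all }i,\qquad |z_{2i}|\ge|\mu_i|/2\ \text{ for }i\notin J. \tag{6}$$
By Lemma A.4, these predictors have $\omega_j\le1$ for all $\kappa$.

**Lemma A.7.**

(a) *Suppose that $\Lambda\le n^{1/2-3h}$. Then, uniformly in $\kappa$ and $j\in\mathcal A$,*
$$\omega_j=(1+o_P(1))/|z_j|,\qquad \|\omega_{\mathcal A}\|_1=O_P\big((1+\Lambda)\log^2n\big).$$
*If $(1+\Lambda)\delta\to0$, then $N(\delta)=0$ with high probability. If $\Lambda/\log n\to\infty$, then $N(x/\Lambda)\xrightarrow{d}\mathrm{Poisson}(x)$ for each $x>0$.*

(b) *Suppose that $\Lambda>n^{1/2-3h}$. Then, with high probability, for all $\kappa$,*
$$\max_{i\in J}\omega_{2i}\ge\tfrac12n^{1/2-5h},\qquad \|\omega_{\mathcal A}\|^2\gtrsim\Lambda n^{1/2-6h}.$$

*Proof.* For $\tau=0$, all $\mu_i$ vanish. For $\tau>0$, they form a symmetric arithmetic progression with step $2/\Lambda$ and half-length of order $\sqrt{n/k}$. In both cases, for $\delta\le1$,
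$$|J|+\sum_{i\notin J}|\mu_i|^{-1}\lesssim(1+\Lambda)\log n,\qquad \sum_i\pi_i(\delta)\lesssim(1+\Lambda)\delta,\qquad \frac{k^{3/2}}{\sqrt n}\lesssim\Lambda. \tag{7}$$
If $\Lambda\to\infty$, then $\sum_{i\in J}2\phi(\mu_i)\sim\Lambda$, where $\phi=\Phi'$. In that case at least $\Lambda/2$ indices have $|\mu_i|\le1$.

(a) Put $\delta_0=n^{-1/2+h}$. For $i\in J$ and $\delta\ge\delta_0$, Lemma A.6 gives $P(|z_{2i}|\le\delta)\le C\delta$. Since $|J|\delta_0\to0$, all active $|z_j|$ exceed $\delta_0$ with high probability. Lemma A.4 then gives the first claim.

Integrating the same bound gives $E[|z_{2i}|^{-1};|z_{2i}|>\delta_0]\lesssim\log n$. With (6) and (7), this proves the $\ell_1$ bound.

The total variation error in Lemma A.6 tends to zero for $I=J$. The claim about $N(\delta)$ follows from (7). If $\Lambda/\log n\to\infty$, then $\pi_i(x/\Lambda)\sim2\phi(\mu_i)x/\Lambda$ uniformly on $J$. These probabilities tend uniformly to zero and their sum tends to $x$, which gives the Poisson limit.

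(b) From the indices with $|\mu_i|\le1$, form disjoint groups of size $\lceil n^{1/2-4h}\rceil$. There are at least a constant times $\Lambda n^{-1/2+4h}$ groups.

By Lemma A.6, each group contains an $i$ with $|z_{2i}|\le n^{-1/2+5h}$, with probability tending uniformly to one. By Markov's inequality, at least half of the groups do so with high probability. By Lemma A.4, each such $i$ has $\omega_{2i}\ge\frac12n^{1/2-5h}$. Both claims follow. ∎

## Appendix B. Proof of Theorem 2.1

We use the primal–dual witness method [8]. All stochastic error terms below are uniform in $\kappa$ and $\lambda$. Take $h=\min(c',1)/51$. By (2) and A2,
$$\log n/\sqrt n\lesssim\delta_n\lesssim n^{-c/2}\log n. \tag{8}$$

**Optimality conditions.** Let $\hat\beta$ minimise (1) over vectors supported in $\mathcal A$. It is unique when $G$ is invertible. Put $\theta=(u_0-U\hat\beta)/\lambda$ and $v=U_{\mathcal A}^\top\theta$. The KKT conditions give $|v_j|\le\omega_j$, with $v_j=\omega_j\operatorname{sign}\hat\beta_j$ whenever $\hat\beta_j\ne0$. Also,
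$$\hat\beta_{\mathcal A}=\beta^{\rm LS}-\lambda G^{-1}v,\qquad \theta=U_{\mathcal A}G^{-1}v+r/\lambda. \tag{9}$$
The full problem has a solution without false positives if and only if
$$Q:=\max_l|z_l(\kappa)\,u_l^\top\theta|\le1,$$
and that solution is then $\hat\beta$. By (9) and Lemma A.5(b,c),
$$Q=(1+o_P(1))\frac{\lambda_0}\lambda+O_P\Big(\frac{\|v\|_1\log n}{\sqrt n}\Big). \tag{10}$$

The odd active predictors have $|v_j|\le1$. By (9) and Lemma A.3,
$$\hat\beta_{2i}=\beta^*_{2i}-\lambda gv_{2i}+R_{2i},\qquad \hat\beta_{2i-1}=\beta^*_{2i-1}+\lambda g\varrho v_{2i}+R_{2i-1}, \tag{11}$$
where
$$\|R\|_\infty=o_P(k^{-1/2})+\lambda\,O_P(1+\Delta_n\|v\|).$$

We have $\tau_i\to0$ uniformly for $i\in J$. Hence (3) gives $\beta^*_{2i}=-(1+o(1))g\lambda_0/\delta_n$ for these $i$, where $\lambda_0/\delta_n=3\alpha\varrho/(2\sigma_y)$.

Suppose that $i\in J$, that $\hat\beta_{2i}\ne0$, and that $1+\Delta_n\|v\|=o_P(\omega_{2i})$. Multiplying the first equation in (11) by $\operatorname{sign}\hat\beta_{2i}$ gives
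$$\lambda\omega_{2i}\le(1+o_P(1))\,\lambda_0/\delta_n. \tag{12}$$

By passing to subsequences, we may assume that $t_n\to t\in[0,\infty]$ and that one of the following three cases holds throughout.

**Case 1: $\Lambda\le n^{1/2-3h}$.** By Lemma A.7(a), the last term in (10) is $o_P(1)$.

*Lower bound on $M_n$.* Suppose that $t>0$, and fix $x\in(0,t)$. By (8), $\Lambda\ge n^{c/3}$ for large $n$. By (10), a solution without false positives must have $\lambda\ge(1-o_P(1))\lambda_0$.

Suppose that it selects an active $j$ with $|z_j|\le x/\Lambda$. By (6), $j=2i$ for some $i\in J$. By Lemma A.7(a), $\omega_j\ge(1-o_P(1))\Lambda/x$, while
$$1+\Delta_n\|v\|=O_P(1+\Delta_n\Lambda\log^2n)=o_P(\Lambda).$$
Thus (12) applies and gives $\Lambda\delta_n\le x+o_P(1)$, contradicting $x<t$. With high probability, therefore,
$$M_n\ge N(x/\Lambda). \tag{13}$$

*Upper bound on $M_n$.* Suppose that $t<\infty$. Fix $\epsilon>0$ and any $\kappa$, and take $\lambda=(1+\epsilon)\lambda_0$. By (10), $Q<1$ with high probability.

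Since $\lambda\asymp\delta_nk^{-1/2}$ and $\Lambda\delta_n=O(1)$, Lemma A.7(a) gives $\|R\|_\infty=o_P(k^{-1/2})$. With high probability, (11) has the following consequences.

- If $i\notin J$, then $\lambda|v_{2i}|\le\lambda=o(k^{-1/2})$. Hence $\hat\beta_{2i}\ne0$.
- If $i\in J$ and $|z_{2i}|>(1+2\epsilon)\delta_n$, then $\lambda g|v_{2i}|\le\{\frac{1+\epsilon}{1+2\epsilon}+o_P(1)\}|\beta^*_{2i}|$. Again $\hat\beta_{2i}\neq0$.
- Every $\hat\beta_{2i}$ is nonpositive, because a positive value would give $v_{2i}>0$ and contradict (11). Also $\hat\beta_{2i-1}+\varrho\hat\beta_{2i}=\gamma_{2i-1}+o_P(k^{-1/2})$, and $\gamma_{2i-1}\gtrsim k^{-1/2}$. Hence every $\hat\beta_{2i-1}$ is positive.

With high probability, therefore,
$$M_n\le N\big((1+2\epsilon)\delta_n\big). \tag{14}$$

Now apply Lemma A.7(a). If $t=0$, (14) gives $P(M_n=0)\to1$. If $t=\infty$, (13) with arbitrarily large $x$ gives $P(M_n=0)\to0$. If $0<t<\infty$, let $x\uparrow t$ in (13) and $\epsilon\downarrow0$ in (14) to obtain $M_n\xrightarrow{d}\mathrm{Poisson}(t)$. All three assertions hold in Case 1.

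**Case 2: $\Lambda>n^{1/2+7h}$.** Suppose that some tuning selects exactly $\mathcal A$. Then $Q\le1$ and $|v_j|=\omega_j$ for all active $j$. Lemma A.5(a) gives $\|\theta\|\le\sqrt n$. The two terms of $\theta$ in (9) are orthogonal, so
$$\|\omega_{\mathcal A}\|=\|v\|\lesssim\sqrt n,\qquad \lambda\ge\|r\|/\sqrt n. \tag{15}$$
The first bound contradicts Lemma A.7(b). Thus $P(M_n=0)\to0$.

**Case 3: $n^{1/2-3h}<\Lambda\le n^{1/2+7h}$.** Exact selection again implies (15). By (7), $k\lesssim n^{2/3+14h/3}$. Since $h<1/50$,
$$\Delta_n\|v\|\lesssim\sqrt{k\log n}\lesssim n^{1/3+3h}=o(n^{1/2-5h}).$$
We may therefore apply (12) to the predictor given by Lemma A.7(b). With (15) and Lemma A.3(b), this gives $\nu\sigma_y\lesssim n^{5h}$, and hence $t_n\lesssim n^{12h}\log n$. Thus $P(M_n=0)\to0$ whenever $t_n\ge n^{13h}$.

**Conclusion.** It remains to check the assertions in Cases 2 and 3.

If $ek\ge n^{c'}$, then (2) gives $t_n\gtrsim n^{c'/2-3h}\gg n^{13h}$ in these cases. Both $P(M_n=0)$ and $\exp(-t_n)$ then tend to zero, and $t_n$ cannot have a finite limit. This proves parts 1 and 2.

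If $t_n\le n^{-c'}$, then (8) forces Case 1. If $t_n\ge n^{c'}$, then $t_n\ge n^{13h}$, and $P(M_n=0)\to0$ in all three cases. This proves part 3. ∎

## Appendix C. Proof of Theorem 2.2

Only Lemmas A.1–A.3 are needed, and they do not use A2. Choose $c_0$ so that $\min_j|\beta_j^*|\ge4c_0k^{-1/2}$ for large $n$.

Let $b_{\mathcal A}=\beta^{\rm LS}-\lambda G^{-1}s$, and set the other coordinates of $b$ to zero. Each block of $s$ is $(1,-1)$, so $G_0^{-1}s=s/(1-\varrho)$. By Lemma A.3(c), with high probability,
$$s_jb_j\ge4c_0k^{-1/2}-2\lambda-o_P(k^{-1/2})>0\quad\text{for all }j\in\mathcal A.$$

The residual $u_0-Ub=r+\lambda U_{\mathcal A}G^{-1}s$ satisfies $U_{\mathcal A}^\top(u_0-Ub)=\lambda s$. It has norm $O_P(1)$ and is independent of the inactive columns. Lemma A.2(a) and a union bound give
$$\max_{l\notin\mathcal A}|u_l^\top(u_0-Ub)|=O_P\big(\sqrt{\log p/n}\big)=o_P(\lambda).$$
Thus $b$ satisfies the KKT conditions, with strict inequalities outside $\mathcal A$.

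All Lasso solutions have the same residual, so all vanish outside $\mathcal A$. Since $G$ is invertible, $b$ is the unique solution. This proves part 1.

The weights $1/|b_j|$ are finite exactly on $\mathcal A$. As the second penalty tends to zero, the active part of the solution of (1) tends to $\beta^{\rm LS}$. By Lemma A.3(c), this vector has no zero entry with high probability. This proves part 2. ∎
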